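\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Observation}[Theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sspi}{\textsf{SSPI}}
\newcommand{\psample}{$p$-\textsf{Sample}}
\newcommand{\preview}{$p$-\textsf{Preview}}

\title{\textbf{Optimal Load Balancing on Unrelated Machines from One Sample}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
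Jobs arrive in a fixed adversarial order, and each must be assigned at once to one of $m$ unrelated machines. With no advance information, the optimal competitive ratio for the makespan is $\Theta(\log m)$. Samples are known to give near-optimal schedules when the optimum is $\Omega(\log m)$ times the largest processing time. We determine what samples achieve without this assumption.

\smallskip
If the jobs are independent and the algorithm sees one sample from each job's unknown distribution, the optimal ratio is $\Theta(\sqrt{\log m})$. If, moreover, finite processing times are at most one and the expected optimum is an integer $b\ge1$, the optimal expected makespan is $\Theta(b+\sqrt{b\log m})$. These are the bounds recently established for random-order arrivals. If a uniformly random $p$-fraction of an adversarial input is revealed instead, the optimal ratio is $\Theta(\sqrt{(\log m)/p})$ for $(\ln\ln m)^2/\ln m\le p\le 1/2$.

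\smallskip
The main tool is an exponential inequality that transfers load bounds from the sample to the online jobs, even for a set of machines selected using the sample. The restriction to unrelated machines is needed: when one decision may load many machines, the single-sample ratio is $\Omega(\log m)$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Makespan minimization on unrelated machines is a basic online allocation problem. There are $m$ machines, and $n$ jobs arrive one at a time. Each job lists its processing time on every machine and must be placed before the next job is seen. The cost is the largest total load on a machine. Against an adversary the optimal competitive ratio is $\Theta(\log m)$, even with randomization \cite{ANR95,AAFPW97}.

Random arrival order removes part of this loss. Im, Kumar, Li, Petety, and Purohit \cite{IKLPP24} proved a lower bound of $\Omega(\sqrt{\log m})$ in that model, and matching algorithms were found recently \cite{CFPT,WXZ}. Ayvazo and Cohen \cite{AC27} then showed that the optimal expected makespan is $\Theta(b+\sqrt{b\log m})$ when processing times are at most one and the optimum is $b\ge1$. These algorithms learn from the past, which in random order is representative of the future. Two standard models keep the order adversarial and supply training data instead.

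\medskip\noindent\textbf{(i) Single-sample prophet model (\sspi).}
The jobs are drawn independently from unknown distributions, which may all differ. The algorithm sees one extra draw from each distribution in advance.

\medskip\noindent\textbf{(ii) \psample{} model.}
An adversary fixes the jobs, and the algorithm sees a uniformly random $p$-fraction of them in advance.

\medskip
Improving on \cite{AFGS22,GM26}, Faw, Singla, and Wang \cite{FSW26} obtained a $(1+\epsilon)$-competitive algorithm in both models when processing times are at most one and the optimum is $\Omega(p^{-1}\epsilon^{-2}\log m)$. (Take $p=1$ for \sspi.) They simulate a random-order algorithm on the sample and transfer its loads to the online jobs. The transfer has an additive error of order $(\log m)/p$. On instances whose optimum is comparable to a single job, this is no better than ignoring the sample. To our knowledge, no $o(\log m)$ competitive ratio was known in either model. This leaves the following question.
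\begin{quote}
\emph{Is one sample as useful as random order for scheduling on unrelated machines, however small the optimal makespan is?}
\end{quote}

\subsection{Main Results}

The answer is yes. Throughout, $m$ is sufficiently large, the arrival order is fixed before the sample is drawn, and $\alg$ and $\opt$ denote the online and the optimal offline makespan. Our algorithms are randomized, assign jobs integrally, and need no estimate of $\opt$. They solve polynomially many linear programs of polynomial size.

\begin{Theorem}[One sample]\label{thm:sspi}
The following hold for unrelated machines in the \sspi{} model.
\begin{enumerate}
\item There is an algorithm with $\E[\alg]=O(\sqrt{\log m})\cdot\E[\opt]$ on every instance.
\item If all finite processing times are at most one, there is an algorithm with $\E[\alg]=O(b+\sqrt{b\log m})$, where $b=\E[\opt]$.
\end{enumerate}
The first bound is optimal up to a constant factor, and so is the second for every integer $b\ge1$.
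\end{Theorem}

This is the case $p=1$ of our result for the \preview{} model of \cite{FSW26}, which contains both models (Definition~\ref{def:preview}). Put $p_0=(\ln\ln m)^2/\ln m$.

\begin{Theorem}[A fraction of one sample]\label{thm:main}
Let $p_0\le p\le1$. The following hold for unrelated machines in the \preview{} model, and hence in the \psample{} model.
\begin{enumerate}
\item There is an algorithm with $\E[\alg]=O\big(\sqrt{(\log m)/p}\big)\cdot\E[\opt]$ on every instance.
\item If all finite processing times are at most one, there is an algorithm with $\E[\alg]=O\big(b/p+\sqrt{b(\log m)/p}\big)$, where $b=\E[\opt]$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $p_0\le p\le1$ and let $b\ge1$ be an integer. For every randomized algorithm in the \preview{} model, even a fractional one, there is an instance with finite processing times at most one, $\opt=b$, and
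\[
\E[\alg]=\Omega\big(b+\sqrt{b(\log m)/p}\big).
\]
For $p\le1/2$ the same holds in the \psample{} model.
\end{Theorem}

Taking $b=1$ shows that the ratio $\sqrt{(\log m)/p}$ is optimal. At $p=p_0$ it is already of order $\log m/\log\log m$, so little room is left for smaller $p$. The second part of Theorem~\ref{thm:main} is optimal when $b\le p\log m$, and for all $b$ when $p$ is a constant. In these ranges the overhead $\sqrt{(\log m)/(pb)}$ from \cite{FSW26} remains the correct one after it exceeds $1$. We do not determine the optimum when $p=o(1)$ and $p\log m\ll b\ll(\log m)/p$.

The framework of \cite{FSW26} also covers \emph{generalized} load balancing, where one decision may load many machines. Theorem~\ref{thm:sspi} does not extend that far: Proposition~\ref{prop:general} shows that one sample can leave an expected makespan of $\Omega(b+\log m)$ there.

\subsection{Our Techniques}

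For this overview, take $p$ constant and $\opt=1$, and let $T=\sqrt{\log m}$.

\medskip\noindent\textbf{Capping the proposals.}
Insert the arriving job into a random part of the sample, solve the offline LP, and propose the machine that the job receives. The proposed load on each machine has an exponential tail, so the maximum can be of order $\log m$. We cap the accepted load at $O(T)$ and send rejected jobs to a fallback algorithm. A fixed machine then rejects with probability $e^{-\Omega(T)}$. We would like to conclude that the rejected jobs are \emph{scattered}, meaning that they form only small components in any fixed graph of degree $e^{O(T)}$ on the jobs.

\medskip\noindent\textbf{Handling the dependence on the sample.}
This conclusion does not follow from the tail bound. Consider a job with many eligible machines. It will propose one that looks idle in the sample, and that may be exactly a machine whose other jobs all went unsampled. The machines that such jobs visit are chosen by the same randomness that overloads them. There are too many possible choices for a union bound.

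We therefore \emph{confirm} proposals. The job repeats the experiment on fresh subsamples, and we cap a proposal only if it reappears. An unconfirmed proposal is typically one of many alternatives, so its load disappears into an average over independent copies of the algorithm. A set of confirmed proposals can be predicted both from a subsample and from a larger set containing it. Theorem~\ref{thm:transfer} shows that such a set obeys essentially the same tail bound as a fixed one.

\medskip\noindent\textbf{Serving scattered jobs.}
The fallback ignores the sample. It gives every job a short list of machines, using prices that jump by a factor $\lambda=e^{\Theta(T)}$. Each price jumps $O(\log m/\log\lambda)=O(T)$ times. The lists define a fixed graph of degree $\lambda^{O(1)}$, in which the rejected jobs form small components. A greedy rule serves each component with constant load per price jump, plus a logarithmic term. The same fallback also rounds the average of the copies.

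\subsection{Further Related Work}

\noindent\textbf{Random-order and stochastic load balancing.}
Proposing a machine from an LP on a random subset of the jobs goes back to Kesselheim, Radke, T\"onnis, and V\"ocking \cite{KRTV18}. Capped proposals, backed by prices and short lists of alternatives, appear in the random-order algorithms of \cite{CFPT,AC27}. Those analyses reveal the arrivals backwards in time and use their exchangeability, which we do not have. For a \emph{known} i.i.d.\ distribution the optimal ratio is $\Theta(\log\log m)$, on graphs \cite{BPSS26} and on unrelated machines \cite{CJP}. Our description of \cite{CFPT,WXZ,CJP} follows the account in \cite{AC27}. Our lower bound is related to the recursive trees of \cite{IKLPP24} and the centers and hubs of \cite{AC27}.

\medskip\noindent\textbf{Shattering.}
Rejecting a few jobs so that the rejected ones form small components is an idea from the algorithmic local lemma \cite{Beck91}. It is used for online rounding in \cite{LLMV20,LX21} and for graph balancing in \cite{BPSS26}.

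\medskip\noindent\textbf{Subsampling and selection.}
Theorem~\ref{thm:transfer} combines the tangent-sequence argument of \cite{FSW26} with the tensorization argument for maximal correlation \cite{Wit75}. Subsampling is also known to limit overfitting in adaptive data analysis \cite{Blanc23} and to stabilize arbitrary learning rules \cite{SBW23}.

\section{Model and Preliminaries}\label{sec:model}

Job $t\in[n]$ is a vector $\gamma_t=(a_{t,j})_{j\in[m]}\in[0,\infty]^m$ with at least one finite entry. Assigning it to machine $j$ adds $a_{t,j}$ to the load of $j$. We use the convention $0\cdot\infty=0$. A job with a zero entry is placed on that machine and is ignored by all our procedures, so in the upper bounds we assume that all entries are positive.

\begin{Definition}[\preview{} model \cite{FSW26}]\label{def:preview}
An adversary fixes distributions $\mathcal D_1,\dots,\mathcal D_n$. The algorithm knows $n,m,p$. It is given a uniformly random set of $\lfloor pn\rfloor$ indices and an independent sample $\tilde\gamma_t\sim\mathcal D_t$ for each of these indices $t$. Fresh independent jobs $\gamma_t\sim\mathcal D_t$ then arrive in the order $t=1,\dots,n$. The \sspi{} model is the case $p=1$. The \psample{} model is the case where every $\mathcal D_t$ is a point mass.
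\end{Definition}

A \emph{$q$-sample} of $[n]$ contains each index independently with probability $q$. A set of jobs is \emph{feasible} if it has a fractional assignment, using only finite entries, with load at most $1$ on every machine. Let $L=\lceil\ln m\rceil$. Theorem~\ref{thm:main} follows from the next proposition by a coupling and the doubling trick (Appendix~\ref{app:reduction}).

\begin{Proposition}[One scale]\label{prop:scale}
Let $p_0/8\le p\le1/8$ and $1\le B\le L$. Fix vectors $\gamma_1,\dots,\gamma_n\in(0,\infty]^m$ whose finite entries are at most $1/B$, and let $[N]$ be the longest feasible prefix. There is an online algorithm that is given $p$, $B$, and the jobs in a $p$-sample $S$ of $[n]$ with their indices, and assigns jobs $1,\dots,N$ with expected makespan $O\big(1/p+\sqrt{L/(pB)}\big)$. It need not know $N$.
\end{Proposition}

We use the following standard facts.
\begin{itemize}
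\item If independent variables $X_i\in[0,c]$ have total mean at most $\mu$, then $\E[e^{\sum_iX_i/c}]\le e^{2\mu/c}$. Hence
\begin{equation}\label{eq:chernoff}
\textstyle\pr\big[\sum_iX_i\ge2\mu+cx\big]\le e^{-x}\qquad\text{for all }x\ge0.
\end{equation}
\item In a graph of maximum degree at most $\Delta\ge1$, each vertex lies in at most $(e\Delta)^k$ connected sets of $k$ vertices.
\item A feasible set of jobs whose finite entries are at most $1$ has an integral assignment of makespan at most $2$ \cite{LST90}.
\item There is an $O(\log m)$-competitive online algorithm for unrelated machines that uses no sample \cite{AAFPW97}.
\end{itemize}

\section{A Transfer Inequality for Sample-Dependent Choices}\label{sec:transfer}

For a set $Z$, let $Z^v$ keep each element of $Z$ independently with probability $v$. The letter $V$ denotes a fresh uniform draw from $[1/2,1]$.

\begin{Definition}[Bounded family]
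Functions $f_t:2^{[n]}\to[0,1]$, $t\in[n]$, form a \emph{$w$-bounded family} if $f_t(Q)$ does not depend on whether $t\in Q$, and $\sum_{t\in Q}f_t(Q)\le w$ for every $Q\subseteq[n]$. We write $\bar f_t(Z)=\E[f_t(Z^V)]$.
\end{Definition}

In our application, $f_t(Q)$ is the load that job $t$ puts on some set of machines when it is inserted into $Q$. Boundedness controls the jobs inside $Q$. We need to control the sum over all jobs.

\begin{Observation}\label{obs:bounded}
If $f$ is $w$-bounded and $v\ge1/2$, then $Z\mapsto\E[f_t(Z^v)]$ is a $2w$-bounded family. Consequently, so is $\bar f$.
\end{Observation}
\begin{proof}
Since $f_t$ ignores $t$, we have $\sum_{t\in Z}\E[f_t(Z^v)]=v^{-1}\,\E\big[\sum_{t\in Z^v}f_t(Z^v)\big]\le2w$.
\end{proof}

\begin{Theorem}[Transfer inequality]\label{thm:transfer}
Let $0<q\le1/2$, let $Y$ be a $2q$-sample of $[n]$, and let $Z=Y^{1/2}$. For every $w$-bounded family $f$ and all nonnegative functions $\varphi,\psi$,
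\[
\E\Big[\varphi(Y)\,\psi(Z)\exp\Big(\frac q{16}\sum_{t\in[n]}\bar f_t(Z)\Big)\Big]\le e^{w/2}\sqrt{\E[\varphi(Y)^2]\;\E[\psi(Z)^2]}.
\]
\end{Theorem}

With $\varphi=\psi=1$ this is a tail bound of the kind used in \cite{FSW26}. The general form lets $\varphi$ and $\psi$ indicate that a particular set of machines was selected. The right side is then the geometric mean of two selection probabilities, and these can be summed over all sets.

\begin{proof}
\emph{One coordinate.} Let the pair of bits $(y,z)$ equal $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-2q$, $q$, $q$. We claim that for every $\alpha\in[0,1]$ and all nonnegative $F,G$,
\begin{equation}\label{eq:onebit}
\E\big[F(y)G(z)e^{\alpha(q/8-z/2)}\big]\le\sqrt{\E[F(y)^2]\,\E[G(z)^2]}.
\end{equation}
Write $G_0=G(0)$ and $G_1=G(1)$. By Cauchy--Schwarz,
\begin{align*}
\E\Big[\big(\E[G(z)e^{-\alpha z/2}\mid y]\big)^2\Big]
&=(1-2q)G_0^2+\tfrac q2\big(G_0+e^{-\alpha/2}G_1\big)^2\\
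&\le(1-2q)G_0^2+\tfrac q2(1+e^{-\alpha})(G_0^2+G_1^2)\\
&=\E[G(z)^2]-\tfrac q2(1-e^{-\alpha})(G_0^2+G_1^2)\\
&\le(1-q\alpha/4)\,\E[G(z)^2].
\end{align*}
The last step uses $1-e^{-\alpha}\ge\alpha/2$ and $G_0^2+G_1^2\ge\E[G(z)^2]$. Applying Cauchy--Schwarz over $y$ and using $1-q\alpha/4\le e^{-q\alpha/4}$ gives \eqref{eq:onebit}.

\emph{A fixed order.} Fix distinct ranks $r_1,\dots,r_n\in[0,1]$, and set
\[
\alpha_t=\one[r_t\ge1/2]\cdot f_t(\{t'\in Z:r_{t'}<r_t\}).
\]
Reveal the pairs $(\one[t\in Y],\one[t\in Z])$ in increasing order of rank. Then $\alpha_t$ is known before the pair of $t$ is revealed. Let $F_i^2$ be the expectation of $\varphi(Y)^2$ given the first $i$ bits of $Y$, and let $G_i^2$ be the expectation of $\psi(Z)^2$ given the first $i$ bits of $Z$. Let $W_i$ be the product of $e^{\alpha_t(q/8-\one[t\in Z]/2)}$ over the first $i$ indices.

Condition on the first $i-1$ pairs. Then $F_i$ is a function of the next bit of $Y$ with second moment $F_{i-1}^2$, and $G_i$ is a function of the next bit of $Z$ with second moment $G_{i-1}^2$. By \eqref{eq:onebit}, $F_iG_iW_i$ is a supermartingale. Therefore
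\begin{equation}\label{eq:order}
\E\Big[\varphi(Y)\psi(Z)\exp\Big(\frac q8\sum_{t\in[n]}\alpha_t-\frac12\sum_{t\in Z}\alpha_t\Big)\Big]\le\sqrt{\E[\varphi(Y)^2]\,\E[\psi(Z)^2]}.
\end{equation}

\emph{A random order.} Now draw the ranks independently and uniformly. For fixed $Z$, the mean of $\alpha_t$ over the ranks is $\bar f_t(Z)/2$. By Observation~\ref{obs:bounded}, the mean of the exponent in \eqref{eq:order} is at least $\frac q{16}\sum_t\bar f_t(Z)-w/2$. Averaging \eqref{eq:order} over the ranks and applying Jensen's inequality proves the theorem.
\end{proof}

\section{Serving a Scattered Set of Jobs}\label{sec:fallback}

This section builds the fallback algorithm. It uses no sample.

\begin{Definition}[Scattered set]
A random set $R\subseteq[N]$ is \emph{$(d,s,\delta)$-scattered} if, for every fixed graph $G$ on $[N]$ of maximum degree at most $d$, with probability at least $1-\delta$ every component of $G[R]$ has at most $s$ vertices.
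\end{Definition}

\begin{Theorem}[Fallback]\label{thm:fallback}
Fix a feasible sequence of $N$ jobs whose finite entries are at most $1/B\le1$. Let $\lambda\ge\max\{32,2\ln(2m)\}$ be a multiple of $4$. There is a deterministic online algorithm, with parameter $\lambda$, that sees every job, learns on arrival whether it belongs to $R$, and assigns the jobs in $R$. If $R$ is $(\lambda^{10},s,\delta)$-scattered with $1\le s\le\lambda/32$, then with probability at least $1-3\delta$ its makespan is
\[
O\Big(1+\frac{\log m}{\log\lambda}+\log\big(1+s/B\big)\Big).
\]
\end{Theorem}

Let $A=\lambda/4$. Each machine $j$ has a \emph{level} $\kappa_j$ and a \emph{counter}, both initially $0$. A \emph{slot} is a pair $(j,\kappa)$. When a job lists a machine $j$, we also say that it lists the current slot $v=(j,\kappa_j)$, and we write $a_{t,v}=a_{t,j}$. For a set $Q$ of jobs that have lists, define the \emph{excess}
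\[
\ex(Q)=\min\sum_v\max\{\mathrm{load}(v)-1,\,0\},
\]
where the minimum is over fractional assignments of $Q$ to listed slots.

\medskip\noindent\textbf{Algorithm 1 (building the lists).} For every arriving job $t$, whether or not it is in $R$:
\begin{enumerate}
\item Set $\cost_{t,j}=a_{t,j}\lambda^{\kappa_j}$ and $c_t=\min_j\cost_{t,j}$. The \emph{class} of $t$ is $i_t=\lfloor\log_\lambda c_t\rfloor$. Let $J_t=\{j:\cost_{t,j}\le\lambda^{i_t+4}\}$.
\item If some $j\in J_t$ has $a_{t,j}<1/A$, the job is \emph{tiny} and lists one such machine. Otherwise, if $|J_t|>A$, the job is \emph{wide} and lists the first $A$ machines of $J_t$. Otherwise it is \emph{narrow} and lists all of $J_t$.
\item If $t$ is narrow, let $Q$ be the set of earlier narrow jobs of its class. \emph{Flag} $t$ if $\ex(Q\cup\{t\})-\ex(Q)>1/(2A^2)$.
\item Add $a_{t,j}/\lambda^7$ to the counter of each listed machine $j$. If $t$ is flagged, also add $a_{t,j}$ to the counter of one machine $j$ of minimum cost.
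\item \emph{Promote} each machine whose counter is at least $1$: raise its level by one and reset its counter to $0$.
\end{enumerate}

The lists depend only on the job sequence. They have the following two properties.

\begin{Lemma}[Few levels]\label{lem:levels}
No level exceeds $K=\log_\lambda(2m)$.
\end{Lemma}

\begin{Lemma}[The lists retain a good solution]\label{lem:narrow}
The narrow jobs have a fractional assignment to their listed slots with load at most $32$ on every slot.
\end{Lemma}

The jobs of $R$ are assigned as follows. Let $\eta=1/264$, and give each machine a \emph{backlog} $\beta_j$, initially $0$. A tiny job of $R$ goes to its listed machine. Any other job of $R$ goes to a listed machine $j$ minimizing $a_{t,j}e^{\eta\beta_j}$, and we add $a_{t,j}$ to $\beta_j$. This happens before Step~5. Whenever $j$ is promoted, we replace $\beta_j$ by $\max\{\beta_j-1/\eta,0\}$.

\subsection{Proof of Theorem~\ref{thm:fallback}}

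By the counter rule, the jobs listing a given slot have total size at most $\lambda^7+1\le2\lambda^7$ on it. Each machine has at most $K+1\le\lambda$ slots. So the jobs listing a given machine have total size at most $2\lambda^8$ on it.

\paragraph{Tiny jobs.}
We draw an auxiliary graph independently of $R$. Select each tiny job $t$ independently with probability $Aa_{t,j}$, where $j$ is its listed machine. For each $j$, join the selected jobs listing $j$ into a clique if there are at most $\lambda^{10}$ of them. The resulting graph $G$ has maximum degree at most $\lambda^{10}$.

Fix an outcome of $R$ in which the tiny jobs of $R$ put load at least $1$ on some machine $j$. The expected number of selected jobs listing $j$ is at most $2A\lambda^8$. By Markov's inequality, their clique is present with probability at least $3/4$. The number of these jobs that lie in $R$ is a sum of independent bits with mean at least $A\ge8s$. By Chebyshev's inequality it exceeds $s$ with probability at least $3/4$. Thus $G[R]$ has a component larger than $s$ with probability at least $1/2$.

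Since $R$ is scattered, such outcomes of $R$ have total probability at most $2\delta$. Otherwise the tiny jobs add less than $1$ to every load.

\paragraph{Other jobs.}
Join two non-tiny jobs if their lists share a machine. Each has at most $A$ listed machines and has size at least $1/A$ on all of them. So this fixed graph has degree at most $A\cdot2A\lambda^8\le\lambda^{10}$. With probability at least $1-\delta$, all components induced by $R$ have at most $s$ jobs. Different components list disjoint sets of machines. Fix one component, and consider only the machines that it lists.

Assign its narrow jobs as in Lemma~\ref{lem:narrow}, and spread each wide job uniformly over its list. This gives a fractional assignment $x$ with load at most $32+s/A\le33$ on each slot.

Consider the potential $\sum_j(e^{\eta\beta_j}-1)$, and let $I$ be the sum of all its increases. For a slot $v=(j,\kappa)$, let $\phi_v$ be the largest value of $e^{\eta\beta_j}-1$ while $j$ is at level $\kappa$. Assigning $t$ to $j$ raises the potential by at most $2\eta a_{t,j}e^{\eta\beta_j}$, and the algorithm minimizes this quantity. Hence
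\[
I\le2\eta\sum_t\sum_vx_{t,v}a_{t,v}(1+\phi_v)\le\frac{2\eta s}B+66\eta\sum_v\phi_v=\frac{2\eta s}B+\frac14\sum_v\phi_v.
\]
The promotion that ends slot $v$ lowers the potential by at least $\phi_v/2$. The last slot $v$ of each machine contributes $\phi_v$ to the final potential. So $I\ge\frac12\sum_v\phi_v$, and therefore $\sum_v\phi_v\le8\eta s/B\le s/B$.

Every backlog is thus at most $\eta^{-1}\ln(1+s/B)$. The non-tiny load of a machine is at most its final backlog plus $K/\eta$. This proves the theorem. \qed

\subsection{Bounding the Levels: Proof of Lemma~\ref{lem:levels}}

Let $\Psi=\sum_j\lambda^{\kappa_j}$ after job $N$. Let $x^*$ be a fractional assignment of $[N]$ with loads at most $1$, and put $c_t^*=\sum_jx^*_{t,j}\cost_{t,j}$. Levels only rise, so
\[
\sum_tc_t\le\sum_tc_t^*\le\Psi.
\]

We first bound the cost of the flagged jobs. Let $\sigma_t=\sum_{j\notin J_t}x^*_{t,j}$, so that $\sigma_t\lambda^{i_t+4}\le c_t^*$. Let $Q_i$ be the set of narrow jobs of class $i$. Keep $x^*$ on the listed machines, and move the remaining mass of each job to any of its listed machines. This shows that $\ex(Q_i)\le\sum_{t\in Q_i}\sigma_t$. The excess never falls when a job is added, so $Q_i$ contains at most $2A^2\sum_{t\in Q_i}\sigma_t$ flagged jobs. Each has $c_t<\lambda^{i+1}$. Summing over the classes,
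\[
\sum_{t\text{ flagged}}c_t\le2A^2\lambda^{-3}\,\Psi.
\]

A promotion from level $\kappa$ raises $\sum_j\lambda^{\kappa_j}$ by less than $\lambda\cdot\lambda^\kappa$, and it requires a counter of at least $1$. Charge it to the increments of that counter. A job lists at most $A$ machines, each of cost at most $\lambda^4c_t$. Therefore
\[
\Psi-m\le\lambda\Big(\sum_t\frac{A\lambda^4c_t}{\lambda^7}+\sum_{t\text{ flagged}}c_t\Big)\le\frac{A+2A^2}{\lambda^2}\,\Psi\le\frac\Psi2.
\]
So $\Psi\le2m$, which bounds every level. \qed

\subsection{Assigning the Narrow Jobs: Proof of Lemma~\ref{lem:narrow}}

Send each flagged job to the slot whose counter it raised by $a_{t,j}$. This puts load at most $2$ on each slot.

If a narrow job of class $i$ lists $(j,\kappa)$, then $\lambda^{\kappa-1}<\cost_{t,j}\le\lambda^\kappa$ and $\lambda^i\le\cost_{t,j}\le\lambda^{i+4}$. Hence $\kappa-4\le i\le\kappa$, and each slot is listed by narrow jobs of at most five classes. It now suffices to assign the set $P$ of unflagged narrow jobs of one class with load at most $6$ per slot.

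For a nonnegative vector $y$ indexed by slots, let $m_t(y)$ be the minimum of $a_{t,v}y_v$ over the slots listed by $t$. By LP duality,
\begin{equation}\label{eq:dual}
\ex(Q)=\max_{0\le y\le\one}\Big(\sum_{t\in Q}m_t(y)-\sum_vy_v\Big).
\end{equation}

\paragraph{Subsets of $P$ have small excess.}
The excess is supermodular, by the usual lattice argument \cite{Top78}. Indeed, let $Q\subseteq Q'$ and $t\notin Q'$. Let $y$ and $y'$ attain \eqref{eq:dual} for $Q\cup\{t\}$ and $Q'$, and let $\wedge,\vee$ denote coordinatewise minimum and maximum. Each $m_u$ is nondecreasing and satisfies $m_u(y\wedge y')=\min\{m_u(y),m_u(y')\}$. Using $y\wedge y'$ for $Q$ and $y\vee y'$ for $Q'\cup\{t\}$ therefore gives
\[
\ex(Q)+\ex(Q'\cup\{t\})\ge\ex(Q\cup\{t\})+\ex(Q').
\]
Add the jobs of a set $Q\subseteq P$ in arrival order. None was flagged, so each raises the excess by at most $1/(2A^2)$. Thus
\begin{equation}\label{eq:hereditary}
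\ex(Q)\le|Q|/(2A^2)\qquad\text{for every }Q\subseteq P.
\end{equation}

\paragraph{From small excess to bounded load.}
Fix any $y\ge0$. For $z>0$ define
\[
P_z=\{t\in P:z\le m_t(y)\le Az\},\qquad y^z_v=\min\{y_v,A^2z\}\cdot\one[y_v\ge z].
\]
Listed sizes lie in $[1/A,1]$. So for $t\in P_z$, every listed slot has $y_v\ge z$, and $m_t(y^z)\ge\min\{m_t(y),Az\}=m_t(y)$. Apply \eqref{eq:dual} to $y^z/(A^2z)$ and use \eqref{eq:hereditary}:
\[
\sum_{t\in P_z}m_t(y)-\sum_vy^z_v\le A^2z\cdot\ex(P_z)\le\frac{z|P_z|}2\le\frac12\sum_{t\in P_z}m_t(y).
\]
Hence $\sum_{t\in P_z}m_t(y)\le2\sum_vy_v^z$. Integrating against $dz/z$ over $(0,\infty)$ gives
\[
\ln A\cdot\sum_{t\in P}m_t(y)\le2(1+2\ln A)\sum_vy_v.
\]
Since $\ln A\ge1$, we have $\sum_{t\in P}m_t(y)\le6\sum_vy_v$ for every $y\ge0$. By LP duality, $P$ has a fractional assignment with load at most $6$. \qed

\section{Application to Unrelated Machines}\label{sec:upper}

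We now prove Proposition~\ref{prop:scale}. Let $\lambda$ be the least multiple of $4$ that is at least $L^{10}e^{\sqrt{pBL}}$, and set
\[
\ell=\ln\lambda,\qquad T=\frac1p+\frac\ell{pB},\qquad k=\lceil L/\ell\rceil.
\]
The lower bound on $p$ gives $\ell=\Theta(\sqrt{pBL})$, so our target is a makespan of $O(T)$. We will use the following consequences:
\begin{equation}\label{eq:params}
m\le\lambda^k,\qquad k\le2T,\qquad L/(pB)\le T^2,\qquad T=O(L).
\end{equation}
In particular, any quantity that is $O(L^4)$ is at most $\lambda/32$. A pair $(t,j)$ is \emph{big} if $a_{t,j}\ge1/L$, and \emph{small} otherwise.

\paragraph{Proposal distributions.}
For $Q\subseteq[n]$, order $Q$ by index and take its longest feasible prefix. Let $x(Q)$ be a fractional assignment of that prefix with loads at most $1$, chosen by a fixed deterministic rule that sees only the jobs of $Q$. Other jobs get the zero vector. For $t\le N$, the vector $x_t(Q\cup\{t\})$ is a probability distribution over machines. Define
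\[
g_t(Z)=\E\big[x_t(Z^V\cup\{t\})\big],\qquad h_t(Y)=\E\big[g_t(Y^{1/2})\big].
\]
For $Y,Z\subseteq S$, we can draw from either distribution when job $t$ arrives, by subsampling and solving LPs. Below, all sums over $t$ run over $[N]$, and bounded families are zero for $t>N$.

\medskip\noindent\textbf{Algorithm 2 (one copy).} In advance, draw $Y=S^V$ and then $Z=Y^{1/2}$. For each arriving job $t$:
\begin{enumerate}
\item Draw a \emph{proposal} $\tau_t\sim g_t(Z)$.
\item Independently draw $L$ \emph{tests} from $h_t(Y)$. Let $H_t$ be the set of tested machines $j$ with $(t,j)$ big. The job is \emph{confirmed} if $\tau_t\in H_t$.
\item If the job is unconfirmed, assign it to $\tau_t$.
\item If it is confirmed, assign it to $\tau_t$ if the confirmed jobs accepted there so far have load less than $2400T$. Otherwise \emph{reject} it, and let the algorithm of Theorem~\ref{thm:fallback} assign it.
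\end{enumerate}

We simulate $L^2$ copies. They share $S$ but have independent coins and separate fallbacks. Their average is a fractional assignment, which we round online. Three lemmas control the result.

\begin{Lemma}[Rejections are scattered]\label{lem:scatter}
The set rejected by one copy is $(\lambda^{10},s,6m^{-3})$-scattered for $s=600kLT^2$. Moreover, with probability at least $1-4m^{-3}$, the proposals of that copy put load at most $600L/(pB)$ on every machine.
\end{Lemma}

\begin{Lemma}[Unconfirmed load]\label{lem:unconfirmed}
With probability $1-O(L^2m^{-3})$, the unconfirmed load averaged over the copies is $O(1/p)$ on every machine.
\end{Lemma}

\begin{Lemma}[Rounding]\label{lem:round}
Fix a constant $c$. There is an online rounding rule with the following guarantee. Conditioned on any outcome of the copies whose average has makespan at most $cT$, it produces an integral assignment of makespan $O(T)$ with probability $1-O(m^{-3})$.
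\end{Lemma}

\subsection{Proof of Proposition~\ref{prop:scale}}

By \eqref{eq:params}, any $s=O(kLT^2)$ satisfies $s\le\lambda/32$ and $s/B=O(T^5)$. For such $s$, the bound in Theorem~\ref{thm:fallback} is $O(T)$. So, by Lemma~\ref{lem:scatter}, the fallback of each copy has makespan $O(T)$ except with probability $O(m^{-3})$.

Accepted confirmed jobs add at most $2400T+1$ to any load. Together with Lemma~\ref{lem:unconfirmed}, this shows that the average of the copies has makespan at most $cT$ for an absolute constant $c$, except with probability $O(L^2m^{-3})$. By Lemma~\ref{lem:round}, the rounded schedule has makespan at most $c'T$ for an absolute constant $c'$, except with probability $O(1/m)$.

If an assignment would raise a load above $c'T$, we hand that job and all later ones to the algorithm of \cite{AAFPW97}. This adds $O(\log m)$, because $[N]$ has integral optimum at most $2$. The expected makespan is at most $c'T+O((\log m)/m)=O(T)$. \qed

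\subsection{Scattering the Rejections: Proof of Lemma~\ref{lem:scatter}}\label{sec:scatter}

Fix a graph $G$ on $[N]$ of maximum degree at most $\lambda^{10}$. Let $R$ be the set of rejected jobs.

\paragraph{Witnesses.}
A \emph{system} $H=(H_t)_{t\le N}$ gives each job a set of machines. It is \emph{sparse} if every set has at most $\lambda$ machines and every machine lies in at most $\lambda$ sets. Join distinct machines $j,j'$ if $j\in H_t$ and $j'\in H_{t'}$ for some edge $tt'$ of $G$. For a sparse system, this graph has degree at most $\lambda^{12}$, and we let $\K(H)$ be the family of its connected $k$-sets. For any other system, let $\K(H)=\emptyset$. In both cases,
\begin{equation}\label{eq:count}
|\K(H)|\le m(e\lambda^{12})^k\le\lambda^{14k}.
\end{equation}

\begin{Observation}\label{obs:witness}
Suppose the jobs of some component of $G[R]$ have at least $k$ distinct proposals. Then $k$ of these proposals form a set $U$ that lies in $\K(H)$ for every sparse system $H$ satisfying $\tau_t\in H_t$ for all $t\in R$.
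\end{Observation}
\begin{proof}
Join $\tau_t$ to $\tau_{t'}$ for each edge $tt'$ of the component. This makes its proposals connected. Take a connected subset of size $k$.
\end{proof}

We use two systems. The first is $H$, from Algorithm~2. The second is $P$, where $P_t=\{\tau_t\}$ if $(t,\tau_t)$ is big and $P_t=\emptyset$ otherwise. Both contain the proposal of every rejected job.

\paragraph{The tail bound.}
Condition on the value of $V$ used to draw $Y$. Then $(Y,Z)$ is distributed as in Theorem~\ref{thm:transfer}, with $q=pV/2\ge p/4$. For $U\subseteq[m]$, let
\[
\rho_U(Z)=\sum_t\sum_{j\in U}a_{t,j}\,g_{t,j}(Z)
\]
be the expected load proposed to $U$ given $Z$. The family $f_t(Q)=B\sum_{j\in U}a_{t,j}x_{t,j}(Q\cup\{t\})$ takes values in $[0,1]$ and is $B|U|$-bounded. Also $\sum_t\bar f_t(Z)=B\rho_U(Z)$. Theorem~\ref{thm:transfer} and Markov's inequality give, for all $\xi\ge0$,
\begin{equation}\label{eq:tail}
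\E\Big[\varphi(Y)\psi(Z)\,\one\Big[\rho_U(Z)\ge\frac{32|U|}p+\frac{64\xi}{pB}\Big]\Big]\le e^{-\xi}\sqrt{\E[\varphi(Y)^2]\,\E[\psi(Z)^2]}.
\end{equation}

\paragraph{Both systems are sparse.}
Take $U=\{j\}$, $\varphi=\psi=1$, and $\xi=4L$. Since $B\le L$, we get $\rho_{\{j\}}(Z)\le288L/(pB)$ except with probability $m^{-4}$. By Jensen's inequality, $\E[\rho_{\{j\}}(Z)\mid Y]$ satisfies the same exponential moment bound, and hence the same tail bound.

The proposals are independent given $Z$, and the tests are independent given $Y$. The expected total size of the tests on $j$ given $Y$ is $L\cdot\E[\rho_{\{j\}}(Z)\mid Y]$. Apply \eqref{eq:chernoff} with $c=1/B$ and $x=4L$, and take a union bound over the machines. Except with probability $4m^{-3}$, every machine receives proposals of total size at most $600L/(pB)$ and tests of total size at most $600L^2/(pB)$.

This proves the second claim of the lemma. On this event, each machine receives at most $600LT^2$ big proposals and lies in at most $600L^2T^2$ of the sets $H_t$. So both systems are sparse.

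\paragraph{No common witness is overloaded.}
Let $\xi=18k\ell$, so that $e^{-\xi}=\lambda^{-18k}$. For each $k$-set $U$, put
\[
\varphi_U(Y)=\pr[U\in\K(H)\mid Y],\qquad\psi_U(Z)=\pr[U\in\K(P)\mid Z].
\]
The system $H$ depends only on $Y$ and its own coins, and $P$ depends only on $Z$ and its own coins. So the probability that $U\in\K(H)\cap\K(P)$, given $(Y,Z)$, is $\varphi_U(Y)\psi_U(Z)$. The threshold in \eqref{eq:tail} is at most $1152kT$. Using $\varphi_U,\psi_U\le1$, Cauchy--Schwarz, and \eqref{eq:count},
\begin{align*}
\pr\big[\exists\,U\in\K(H)\cap\K(P):\rho_U(Z)\ge1152kT\big]
&\le e^{-\xi}\sum_U\sqrt{\pr[U\in\K(H)]\,\pr[U\in\K(P)]}\\
&\le e^{-\xi}\sqrt{\E|\K(H)|\cdot\E|\K(P)|}\\
&\le\lambda^{-4k}\le m^{-4}.
\end{align*}

Next condition on $(Y,Z,H)$. This fixes $\K(H)$ and leaves the proposals independent. By \eqref{eq:chernoff} and \eqref{eq:count}, except with probability $m^{-4}$, every $U\in\K(H)$ receives proposals of total size less than $2\rho_U(Z)+\xi/B$. Here $\xi/B\le18kT$.

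\paragraph{Putting everything together.}
Except with probability $6m^{-3}$, both systems are sparse and every $U\in\K(H)\cap\K(P)$ receives proposals of total size less than $2322kT$. A machine rejects a job only after accepting load $2400T$. So no such $U$ consists entirely of machines that reject. By Observation~\ref{obs:witness}, each component of $G[R]$ has fewer than $k$ distinct proposals. Each of them is shared by at most $600LT^2$ rejected jobs, so the component has at most $s$ jobs. \qed

\subsection{Bounding the Unconfirmed Load: Proof of Lemma~\ref{lem:unconfirmed}}

Fix a machine $j$ and define
\[
f_t(Q)=L\,a_{t,j}\,h_{t,j}(Q)\cdot
\begin{cases}
1&\text{if $(t,j)$ is small},\\
(1-h_{t,j}(Q))^L&\text{if $(t,j)$ is big}.
\end{cases}
\]
Given $Y$, the proposal $\tau_t$ has distribution $h_t(Y)$ and is independent of the tests. So $f_t(Y)/L$ is the expected unconfirmed load that job $t$ puts on $j$, given $Y$.

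We have $f_t\le1$, because $La_{t,j}<1$ in the small case and $Lh(1-h)^L\le1$ for all $h\in[0,1]$. The family $a_{t,j}x_{t,j}(Q\cup\{t\})$ is $1$-bounded. Two applications of Observation~\ref{obs:bounded} show that $a_{t,j}h_{t,j}$ is $4$-bounded, so $f$ is $4L$-bounded.

Since $Y=S^V$, the expected unconfirmed load of a copy on $j$, given $S$, is $L^{-1}\sum_t\bar f_t(S)$. Apply Theorem~\ref{thm:transfer} with $q=p$, with $S$ in the role of $Z$, and with $\varphi=\psi=1$. It shows that this expectation is at most $96/p$, except with probability $m^{-4}$ over $S$.

The copies are independent given $S$. Truncate the unconfirmed load of each copy at $600L/p$. By \eqref{eq:chernoff} with $x=4L$, the truncated loads sum to at most $192L^2/p+2400L^2/p$, except with probability $m^{-4}$. By Lemma~\ref{lem:scatter}, truncation changes no load of any copy on any machine, except with probability $4L^2m^{-3}$. Divide by $L^2$ and take a union bound over $j$. \qed

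\subsection{Rounding the Average: Proof of Lemma~\ref{lem:round}}

Each job $t$ picks a uniformly random copy and proposes the machine $\tau_t$ on which that copy placed it. Small proposals are accepted. A big proposal is accepted if the big proposals accepted on that machine so far have load less than $(2c+18)T$. Otherwise the job is rejected and is assigned by a new instance of the fallback.

Condition on the copies. The proposals are now independent, with expected load at most $cT$ on each machine. By \eqref{eq:chernoff}, except with probability $2m^{-3}$, every machine receives small proposals of total size at most $2cT+4$, and proposals of total size at most $2cT+4L/B=O(T^2)$. In particular, each machine receives $O(LT^2)$ big proposals.

Let $H_t$ now be the set of machines $j$ such that $(t,j)$ is big and some copy placed $t$ on $j$. Then $|H_t|\le L^2$. Each such pair adds at least $L^{-3}$ to the average load of $j$, so each machine lies in at most $cTL^3$ sets. Thus $H$ is a fixed sparse system.

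Fix a graph $G$ of maximum degree at most $\lambda^{10}$. By \eqref{eq:chernoff} with $x=18k\ell$ and by \eqref{eq:count}, except with probability $m^{-4}$, every $U\in\K(H)$ receives proposals of total size less than $(2c+18)kT$. By Observation~\ref{obs:witness}, each component of the rejected jobs then has fewer than $k$ distinct proposals, and hence $O(kLT^2)$ jobs. So the rejected set is $(\lambda^{10},O(kLT^2),3m^{-3})$-scattered. Theorem~\ref{thm:fallback} bounds its load by $O(T)$. \qed

\section{Lower Bounds}

In this section, a \emph{null job} has size zero on every machine. Each instance ends with $b$ unit jobs that can run only on one spare machine. This ensures that $\opt\ge b$, so the bound $\E[\alg]\ge b$ is automatic.

\subsection{Unrelated Machines: Proof of Theorem~\ref{thm:lower}}

We treat the \psample{} model with $p\le1/2$, and the \sspi{} model, for which we set $p=1$. The second case also covers the \preview{} model with $p>1/2$, since extra samples can be discarded.

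\paragraph{The hard instance.}
For a small absolute constant $c>0$, let
\[
r=\big\lfloor c\sqrt{(\ln m)/(pb)}\big\rfloor,\qquad M=3\lceil e^{3prb}\rceil,\qquad D=Mr.
\]
If $r=0$ there is nothing to prove. Otherwise, define rooted trees recursively:
\begin{itemize}
\item A \emph{client of rank $i$} has $i-1$ children, namely one hub of each level $1,\dots,i-1$.
\item A \emph{hub of level $i$} has $D$ children, each a client of rank $i$.
\end{itemize}
Take $M$ disjoint trees whose roots are clients of rank $r+1$. Each tree has at most $(D+2)^r$ vertices. The logarithm of the total number of vertices is $O(pbr^2+r\ln(2r))$. Since $p\ge p_0$, this is $O(c\ln m)$. So for small $c$ the forest has fewer than $m$ vertices.

Map the vertices to machines by a uniformly random injection that avoids the spare machine. Each edge gives $b$ unit jobs that can run on its two endpoints. The \emph{stage} of an edge is the level of its hub. Stages arrive in increasing order, and the jobs within a stage arrive in uniformly random order. In the \sspi{} case, each of these jobs is replaced by a null job with probability $1/2$, independently in the sample and online. Assigning each job to its child endpoint shows that $\opt=b$.

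\paragraph{Some root is hidden.}
Call a root \emph{hidden} if all $rb$ of its jobs arrive online and none is visible in the sample. In the \sspi{} case, roots are hidden independently with probability $4^{-rb}\ge e^{-3prb}$.

In the \psample{} case, reveal whether each of the $Mrb\le n/4$ root jobs is sampled, one job at a time. Each is sampled with conditional probability at most $4p/3\le2/3$. So each root is hidden with conditional probability at least $(1-4p/3)^{rb}\ge e^{-3prb}$. In both cases, some root is hidden with probability at least $1/2$.

\paragraph{Hidden roots cannot shed their jobs.}
Fix a root $u$ and its child hub $w$ of level $i$. For each neighbor $u'$ of $w$, let $X(u',w)$ be the load placed on $w$ by the jobs of the edge $u'w$. Let $\mathcal E$ be the event that no job of $u$ from a stage after $i$ is visible in the sample. We claim that for each child $u'$ of $w$,
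\begin{equation}\label{eq:symmetry}
\E[X(u,w)\one_{\mathcal E}]=\E[X(u',w)\one_{\mathcal E}].
\end{equation}

The forest formed by stages $1,\dots,i$ has an automorphism that exchanges $u$ with $u'$, exchanges their subtrees from stages before $i$, and fixes everything else. Apply it to the machine labels. Also apply it to the positions, sample status, and null status of the jobs in stages $1,\dots,i$. This preserves the distribution of the experiment and the event $\mathcal E$.

The only moved vertex with jobs in later stages is $u$, and on $\mathcal E$ those jobs are invisible. So on $\mathcal E$, the algorithm sees the same sample and the same arrivals through stage $i$, while the edges $uw$ and $u'w$ trade roles. This proves \eqref{eq:symmetry}.

The loads $X(u',w)$ sum to at most $\alg$, and $\mathcal E$ holds whenever $u$ is hidden. Hence $\E[X(u,w)\one[u\text{ hidden}]]\le\E[\alg]/D$. A hidden root $u$ has load $rb-\sum_wX(u,w)$, so
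\[
\alg\ge rb\cdot\one[\text{some root is hidden}]-\sum_{\text{roots }u}\ \sum_wX(u,w)\,\one[u\text{ hidden}].
\]
Taking expectations gives $\E[\alg]\ge rb/2-(Mr/D)\,\E[\alg]$. Thus $\E[\alg]\ge rb/4$. By averaging, some fixed labeling and order satisfy the same bound, and these define a valid instance of the model. \qed

\subsection{Generalized Load Balancing}

In generalized load balancing, a request offers several vectors in $[0,1]^m$, and the chosen vector is added to the loads.

\begin{Proposition}\label{prop:general}
For every integer $b\ge1$ and every randomized \sspi{} algorithm for generalized load balancing, there is an instance with $\opt=b$ and $\E[\alg]=\Omega(b+\log m)$.
\end{Proposition}

\begin{proof}
Let $r=\lfloor(\ln m)/(3b)\rfloor$. If $r=0$, then $b=\Omega(\log m)$ and we are done. Otherwise take $4^{rb}$ disjoint gadgets, each with machines $\{0,1\}^r$ and an independent uniform secret $z\in\{0,1\}^r$. These use fewer than $m$ machines.

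In step $i=1,\dots,r$, a gadget issues $b$ requests with two options. Option $e\in\{0,1\}$ adds $1$ to every machine of the gadget that has prefix $(z_1,\dots,z_{i-1},e)$. Choosing $e\ne z_i$ in every step gives makespan at most $b$. Replace each request by a null job with probability $1/2$, independently in the sample and online.

With probability at least $1/2$, some gadget is entirely null in the sample and entirely present online. Condition on which requests are null, and take the first such gadget. During step $i$, its bit $z_i$ is independent of everything the algorithm has seen. So each of its $rb$ requests loads machine $z$ with probability $1/2$. Thus $\E[\alg]\ge rb/4$, and averaging fixes the secrets.
\end{proof}

\appendix
\section{Missing Proofs}\label{app:reduction}

We derive Theorem~\ref{thm:main} from Proposition~\ref{prop:scale}. Theorem~\ref{thm:sspi} then follows from Theorems~\ref{thm:main} and~\ref{thm:lower} with $p=1$.

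\paragraph{Removing the knowledge of the scale.}
Consider first a fixed job sequence and a $(p/8)$-sample of it. For each integer power of two $\Lambda$, form an instance by replacing entries above $\Lambda$ with $\infty$ and dividing the other entries by $\Lambda$. Let $\Lambda_t$ be the least such $\Lambda$ at which $[t]$ is feasible. The sequence $\Lambda_t$ is nondecreasing, is computable online, does not depend on the sample, and stays below $2\opt$.

Job $t$ follows the algorithm of Proposition~\ref{prop:scale} for scale $\Lambda_t$. When a new scale begins, we start its algorithm by replaying the earlier jobs. The makespan is at most the sum of the makespans of these runs.

In general we take $B=1$. Scale $\Lambda$ then contributes $O(\Lambda/p+\Lambda\sqrt{L/p})=O(\Lambda\sqrt{L/p})$ in expectation. If finite entries are at most one, we take $B=\min\{L,\max\{1,\Lambda\}\}$. Then $\Lambda^2/B\le\Lambda+\Lambda^2/L$, and scale $\Lambda$ contributes $O(\Lambda/p+\sqrt{\Lambda L/p})$. Summing the geometric series bounds the expected makespan in the two cases by
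\begin{equation}\label{eq:pointwise}
O\big(\opt\sqrt{L/p}\big)\qquad\text{and}\qquad O\big(\opt/p+\sqrt{\opt\cdot L/p}\big).
\end{equation}

\paragraph{From a fixed sequence to the \preview{} model.}
Draw independent $n_1,n_2\sim\operatorname{Bin}(n,p/8)$. If $n_1+n_2>pn$, assign every job to its fastest machine, at cost at most $n\cdot\opt$. By \eqref{eq:chernoff} this case has probability at most $e^{-pn/2}$, and it is independent of the jobs. It contributes at most $ne^{-pn/2}\,\E[\opt]\le\E[\opt]/p$.

Otherwise, choose uniformly random disjoint subsets $S_1,S_2$ of the revealed indices, of sizes $n_1,n_2$. For $i=1,2$, define a hybrid sequence
\[
\gamma^i_t=\begin{cases}\tilde\gamma_t&\text{if }t\in S_i,\\ \gamma_t&\text{otherwise.}\end{cases}
\]
We know the jobs of $\gamma^i$ indexed by $S_i$ in advance, and we see the rest online. Run the algorithm of the previous paragraph on $\gamma^i$ with sample $S_i$. A real job $t\notin S_1$ follows run $1$, and a real job $t\in S_1$ follows run $2$. In either case the run that it follows has processed the real job $\gamma_t$. So the real makespan is at most the sum of the two simulated makespans.

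Given $(S_1,S_2)$, each sequence $\gamma^i$ has distribution $\mathcal D_1\times\dots\times\mathcal D_n$. Also, for each set $X$, the probability that we reach this case with $S_i=X$ is at most the probability that a $(p/8)$-sample equals $X$. So the expected cost of each run is at most the expectation of \eqref{eq:pointwise} over a fresh job sequence. Finally, $\E[\sqrt{\opt}]\le\sqrt{\E[\opt]}$ and $1/p\le\sqrt{L/p}$, which gives both parts of Theorem~\ref{thm:main}. \qed

{\small
\begin{thebibliography}{AAFPW97}

\bibitem[AAFPW97]{AAFPW97} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J.~ACM} 44(3), 1997.

\bibitem[AC27]{AC27} O.~Ayvazo and I.~R.~Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d.\ arrivals. arXiv:2612.50517.

\bibitem[AFGS22]{AFGS22} C.~J.~Argue, A.~Frieze, A.~Gupta, and C.~Seiler. Learning from a sample in online algorithms. \emph{NeurIPS}, 2022.

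\bibitem[ANR95]{ANR95} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{J.~Algorithms} 18(2), 1995.

\bibitem[Bec91]{Beck91} J.~Beck. An algorithmic approach to the Lov\'asz local lemma.~I. \emph{Random Structures \& Algorithms} 2(4), 1991.

\bibitem[Bla23]{Blanc23} G.~Blanc. Subsampling suffices for adaptive data analysis. arXiv:2302.08661.

\bibitem[BPSS26]{BPSS26} N.~Bansal, M.~Prabhu, S.~Singla, and S.~M.~Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159.

\bibitem[CFPT]{CFPT} Cheng, Feldman, Peng, and Tang. Reference 8 of \cite{AC27}.

\bibitem[CJP]{CJP} Cheng, Jia, and Peng. Reference 9 of \cite{AC27}.

\bibitem[FSW26]{FSW26} M.~Faw, S.~Singla, and Y.~Wang. Online allocation using few samples. arXiv:2609.17343.

\bibitem[GM26]{GM26} A.~Gupta and M.~Molinaro. \emph{SODA}, 2026; as cited in \cite{FSW26}.

\bibitem[IKLPP24]{IKLPP24} S.~Im, R.~Kumar, S.~Li, A.~Petety, and M.~Purohit. Online load and graph balancing for random order inputs. arXiv:2405.07949.

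\bibitem[KRTV18]{KRTV18} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. \emph{SIAM J.~Comput.} 47(5), 2018.

\bibitem[LLMV20]{LLMV20} S.~Lattanzi, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii. Online scheduling via learned weights. \emph{SODA}, 2020.

\bibitem[LST90]{LST90} J.~K.~Lenstra, D.~B.~Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math.\ Programming} 46, 1990.

\bibitem[LX21]{LX21} S.~Li and J.~Xian. Online unrelated machine load balancing with predictions revisited. \emph{ICML}, 2021.

\bibitem[SBW23]{SBW23} J.~A.~Soloff, R.~F.~Barber, and R.~Willett. Bagging provides assumption-free stability. arXiv:2301.12600.

\bibitem[Top78]{Top78} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research} 26(2), 1978.

\bibitem[Wit75]{Wit75} H.~S.~Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J.~Appl.\ Math.} 28(1), 1975.

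\bibitem[WXZ]{WXZ} W.~Wang, Xu, and Zhang. Reference 25 of \cite{AC27}.

\end{thebibliography}
}

\end{document}
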